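# A Short Proof That Finite Automata with Stochastic Outputs Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with reliable movement and unreliable sensors can still map its environment exactly. Dean, Angluin, Basye, Engelson, Kaelbling, Kokkevis and Maron (1995) proved that a strongly connected deterministic finite automaton can be learned in polynomial time, without a reset, if a distinguishing sequence is given and each observation is correct with probability at least $\alpha>1/2$. Their proof rests on recovering the period of a cyclic walk from noisy data.

We give a simpler proof in which the period is never determined. The robot takes majority votes at various strides, arranges them in a multiplication table, and reads its location from any constant row. A single loop then builds the map. The only outside result used is Hoeffding's inequality.

**Keywords:** Automata inference, noisy outputs, distinguishing sequences, map learning, majority vote

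## 1. Introduction

A robot's environment can be modeled as a finite automaton whose states are places, whose inputs are movements, and whose outputs are what the robot should perceive. Learning a map then means inferring the automaton from one continuous walk. Different places may look alike, and any one look may be wrong. The natural remedy for error is to revisit a place and take a vote, but a robot without a map does not know when it has returned.

Dean et al. (1995) observed that a robot which repeats a fixed sequence of actions eventually travels in a cycle, and so revisits places at regular intervals. The length of the cycle is unknown, and a wrong guess can mix several places into a convincing but false majority. They therefore analyze the mixed output frequencies produced by every guess, screen the guesses with a threshold, and recover the true length as a least common multiple of periods extracted from the survivors. The map comes from a family of interleaved depth-first searches.

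Our proof needs no analysis of wrong guesses. Let $V(d)$ be the result of a vote among every $d$th repetition, counting back from the present, and consider the table with entries $V(ij)$. If the cycle has length $p$, then with high probability row $p$ and column $p$ are entirely correct. So some row is constant, and every constant row is correct because it crosses column $p$. The following sections turn this observation into a complete proof.

## 2. Preliminaries

The environment is a deterministic finite automaton (DFA) with state set $Q$, a known nonempty set $B$ of basic actions, output set $Y$, and output function $\gamma:Q\to Y$. For $q\in Q$ and $x\in B^*$, we write $qx$ for the state reached by executing $x$ from $q$. We write $q\langle x\rangle$ for the $|x|+1$ outputs along the way, beginning with $\gamma(q)$.

A sequence $s$ is *distinguishing* if $q\langle s\rangle$ determines $q$. We fix such an $s$ and call
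$$[q]=q\langle s\rangle$$
the *signature* of $q$. Any extension of a distinguishing sequence is distinguishing, so we may assume $|s|\ge1$.

The *map* of the DFA is the directed graph whose vertices are the signatures, with an arc labeled $b$ from $[q]$ to $[qb]$ for each $q\in Q$ and $b\in B$. It is an isomorphic copy of the transition graph. It also records the outputs, since $\gamma(q)$ is the first symbol of $[q]$.

As in Dean et al., the transition graph is strongly connected, the robot starts in an arbitrary state, and there is no reset.

## 3. Uncertainty in observation

Each visit to a state $q$ yields one observation, drawn independently from an unknown distribution on $Y$ that depends on $q$. The observation equals $\gamma(q)$ with probability at least $\alpha=\frac12+\epsilon$, where $\epsilon>0$. The errors may otherwise be distributed in any way. Storing or comparing output symbols takes unit time.

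**Theorem** (Dean et al., 1995). *There is an algorithm that, given $0<\delta<1$, a bound $m\ge|Q|$, a distinguishing sequence $s$, and $\alpha$, returns the map of the DFA and the robot's current position in it with probability at least $1-\delta$. Its running time and number of basic actions are polynomial in $m$, $|B|$, $|s|$, $1/\epsilon$ and $\log(1/\delta)$.*

A *reading* of $q$ is the sequence of $|s|+1$ observations obtained by executing $s$ from $q$, beginning with the observation made on arrival at $q$. It is a noisy copy of $[q]$. The *vote* of a list of readings is formed by taking a most frequent symbol in each position. All votes will use the same number $t$ of readings, chosen in Section 4.2.3.

We use Hoeffding's (1963) inequality in the following form. If $X_1,\dots,X_t$ are independent, lie in $[-1,1]$, and have means at least $2\epsilon$, then $\Pr(\sum_i X_i\le0)\le e^{-2\epsilon^2t}$.

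Consider $t$ readings of $q$ whose symbols in any one position are independent. In a given position, score $+1$ for each correct symbol and $-1$ for each incorrect one. The vote is correct in that position if the total is positive. A union bound over positions gives
$$\Pr(\text{vote}\ne[q])\ \le\ \kappa,\qquad\text{where }\kappa=(|s|+1)\,e^{-2\epsilon^2t}.\tag{1}$$

## 4. Learning algorithms

We keep the original division into two procedures. LOCALIZE moves the robot and reports the signature of the state where it stops. BUILDMAP uses LOCALIZE to learn the arcs.

### 4.1. The localization procedure

*4.1.1. What we observe.* The robot executes $s$ a total of $N=m+m^2t$ times. Let $q_r$ be its state after $r$ executions. For $r<N$, let $z_r$ be the reading of $q_r$ supplied by the next execution. For each stride $d=1,\dots,m^2$, put
$$V(d)=\operatorname{vote}(z_{N-d},\,z_{N-2d},\,\dots,\,z_{N-td}).$$
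All of these indices are at least $m$. Form the $m\times m$ table whose entry in row $i$ and column $j$ is $V(i\cdot j)$. A row is *constant* if all its entries are equal.

*Table 1.* The table for $m=5$ when the walk has period 3. Here $\sigma=[q_N]$, and a dot marks an entry about which we claim nothing.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| **1** | · | · | $\sigma$ | · | · |
| **2** | · | · | $\sigma$ | · | · |
| **3** | $\sigma$ | $\sigma$ | $\sigma$ | $\sigma$ | $\sigma$ |
| **4** | · | · | $\sigma$ | · | · |
| **5** | · | · | $\sigma$ | · | · |

*4.1.2. Justification.*

**Lemma 1.** *From any starting state, with probability at least $1-m\kappa$, the table has a constant row and every constant row has the value $[q_N]$.*

*Proof.* Two of the states $q_0,\dots,q_m$ coincide. Since $q_{r+1}=q_rs$, there is a $p$ with $1\le p\le m$ such that $q_{r+p}=q_r$ for all $r\ge m$. For each $j\le m$, then, $V(pj)$ is a vote of $t$ readings of $q_N$.[1] By (1), with probability at least $1-m\kappa$,
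$$V(p)=V(2p)=\dots=V(mp)=[q_N].$$
In that case row $p$ is constant, and every row $i$ contains the entry $V(ip)=[q_N]$. □

*4.1.3. The* LOCALIZE *algorithm.*

1. Execute $s$ $N$ times and compute the table.
2. Return the value of the first constant row, or $V(1)$ if there is none.

A call uses only observations made after it begins. By Lemma 1, whatever happened earlier, it returns the signature of the robot's current state with probability at least $1-m\kappa$.

### 4.2. The map learning procedure

To learn where action $b$ leads from $q$, the robot collects $t$ readings of $qb$ and takes their vote. After each reading it may be lost, and even after localizing it may know no route back to $q$. This does no harm, because it can work on any unfinished arc that it does know how to reach.

*4.2.1. The* BUILDMAP *algorithm.* Keep a graph $G$ on the vertex set $Y^{|s|+1}$, initially without arcs. For each vertex $\tau$ and action $b$, keep a list $L(\tau,b)$, initially empty. Only arcs and nonempty lists are stored. Let $K=m|B|$. Repeat the following round up to $Kt+1$ times, and report failure if no round returns.

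1. Call LOCALIZE, obtaining $\sigma$.
2. Find a shortest path in $G$, possibly empty, from $\sigma$ to a vertex $\tau$ that lacks an outgoing arc for some action $b$. Let $x$ be its sequence of labels. If there is no such path, return the part of $G$ reachable from $\sigma$, with $\sigma$ as the current position.
3. Execute $xbs$, and append the reading supplied by this execution of $s$ to $L(\tau,b)$.
4. If $L(\tau,b)$ now has $t$ readings, add an arc labeled $b$ from $\tau$ to their vote.

*4.2.2. Justification.* The robot chooses its experiments adaptively, so it is convenient to draw their outcomes in advance. For each $(q,b)\in Q\times B$, prepare a *deck* of $t$ independent readings of $qb$. Whenever the robot executes the suffix $bs$ in Step 3 from the true state $q$, supply its reading from the top of that deck and remove the reading used. Draw all other observations afresh, including any needed after a deck runs out. The robot commits to $bs$ before seeing any part of the reading, and unused readings are independent of the past, so the run has the correct distribution.

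Call a run *good* if every deck $(q,b)$ has vote $[qb]$ and every call of LOCALIZE is correct. There are at most $K$ decks and $Kt+1$ calls. By (1) and Lemma 1,
$$\Pr(\text{the run is not good})\le K\kappa+(Kt+1)m\kappa\le3mKt\kappa.\tag{2}$$

**Lemma 2.** *In a good run,* BUILDMAP *returns the map and the current position within $|Q||B|t+1$ rounds.*

*Proof.* We show by induction on rounds that every arc of $G$ belongs to the map, and that the readings taken from deck $(q,b)$ are exactly those stored in $L([q],b)$. Suppose this holds when a round begins. Since $\sigma$ and the arcs are correct, $x$ takes the robot to a state $q$ with $[q]=\tau$. The list $L([q],b)$ has fewer than $t$ readings, because its arc is missing. Step 3 therefore moves the next reading of deck $(q,b)$ to this list. If the list becomes full, it is the whole deck, and Step 4 adds the correct arc from $[q]$ to $[qb]$. This completes the induction.

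Each round that does not return uses one of the $|Q||B|t$ readings in the decks, so the procedure returns within the stated number of rounds. At that point the vertices reachable from $\sigma$ are the signatures of a nonempty set of states closed under every action. By strong connectivity this set is $Q$, and all its arcs are present. □

*4.2.3. Required number of steps.* Take
$$t=\left\lceil\frac1{\epsilon^2}\ln\frac{3mK(|s|+1)}{\epsilon^2\delta}\right\rceil.\tag{3}$$
Since $te^{-\epsilon^2t}\le\epsilon^{-2}$, the right side of (2) is at most $3mK(|s|+1)\epsilon^{-2}e^{-\epsilon^2t}\le\delta$.

In a good run $|x|<m$, so a round executes at most $(N+1)|s|+m$ actions. By Lemma 2 the total is[2]
$$O\big(|Q||B||s|m^2t^2\big)=O\!\left(\frac{|Q||B||s|m^2}{\epsilon^4}\ln^2\frac{m|B||s|}{\epsilon\delta}\right).\tag{4}$$

In any run there are at most $Kt+1$ rounds. Each computes at most $m^2+1$ votes and searches a graph with at most $K$ arcs, since every arc costs $t$ earlier rounds. The running time and the number of actions are therefore always polynomial. This proves the theorem. □

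### 4.3. Using weaker assumptions

The argument also yields two extensions considered by Dean et al. Neither is needed for the theorem.

*4.3.1. Outputs without a majority.* Suppose only that, at each state, the probability of the correct output exceeds that of each other output by at least $2\epsilon$. Dean et al. suggest this extension without proof in their Note 3.

For a fixed position and a fixed wrong symbol, score $+1$ for the correct symbol, $-1$ for that wrong symbol, and $0$ otherwise. Hoeffding's inequality and a union bound give (1) with $\kappa$ multiplied by $|Y|$. We used the assumption on $\alpha$ only through (1), so it suffices to insert a factor $|Y|$ inside the logarithm in (3).

*4.3.2. An unreliable source of distinguishing sequences.* Suppose that, in place of $s$, an oracle supplies independent sequences of length at most $\vartheta$, each distinguishing with probability at least a known $\rho>0$. Dean et al. build a map from each candidate and compare the maps by further experiments. We can instead use all the candidates at once.

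Draw $C=\lceil\rho^{-1}\ln(2/\delta)\rceil$ candidates $s_1,\dots,s_C$, which we may take to be nonempty. Put $h=s_1\cdots s_C$, and redefine $[q]=(q\langle s_1\rangle,\dots,q\langle s_C\rangle)$. With probability at least $1-\delta/2$, some $s_i$ is distinguishing. Then $[q]$ determines $q$. Also $q\langle h\rangle$ determines $qs_1\cdots s_{i-1}$, and hence $qh$. Make three changes.

- LOCALIZE repeats $h$. Lemma 1 did not use the distinguishing property, so a correct call returns $q\langle h\rangle$ for the current state $q$. Treat this value as a separate *entry vertex* of $G$. It requires just one outgoing arc, labeled $h$, whose correct head is $[qh]$.
- Each arc has $C$ lists, one for each $s_i$. Step 3 uses an $s_i$ whose list is not full. When all $C$ lists are full, Step 4 directs the arc to the tuple of their votes.
- Before returning, the robot follows the arc labeled $h$. It reports the head of that arc as its position and omits the entry vertex from the map.

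A good run uses at most $K=m(|B|+1)C$ lists, each holding readings of one fixed state by one fixed sequence. Section 4.2 thus applies with one deck per list. In (3), use this $K$, with $|h|$ for $|s|$ and $\delta/2$ for $\delta$. The DFA is learned with probability at least $1-\delta$, in time polynomial in $m$, $|B|$, $\vartheta$, $1/\rho$, $1/\epsilon$ and $\log(1/\delta)$.

## 5. Related work

The model and the theorem are due to Dean et al. (1995). So are the ideas of repeating $s$ to enter a cycle, gathering statistics at fixed strides, and identifying the head of an arc by voting. Their parallel searches adapt a device of Rivest and Schapire (1989) for noiseless learning without a reset. In their Section 5 and Note 8, Dean et al. remark that sharing one table of signatures among the searches saves a factor of $|Q|$, at the price of a more complicated algorithm. Our BUILDMAP keeps the shared table and drops the separate searches. Up to logarithmic factors, (4) realizes the saving they describe.

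Basye, Dean and Kaelbling (1995) treat several related identification problems with perceptual errors. Ron and Rubinfeld (1997) learn noisy automata of small cover time without being given a distinguishing sequence. They also repeat a sequence and test candidate periods, in a model where binary outputs are flipped at a rate common to all states. Levine, Stone and Zhang (2025) learn deterministic dynamics by looping and finding the period of each loop. Their period test assumes that distinct states have disjoint sets of possible observations, which need not hold here.

Walking to the nearest unfinished arc is the usual greedy rule for graph exploration. Declaring a transition known after a fixed number of samples is familiar from reinforcement learning (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002). Section 4.3.2 pairs a homing sequence with a set of state-separating tests, as in the noiseless $hW$-inference method of Groz et al. (2020).

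The ingredient we have not seen elsewhere is the constant-row rule of Lemma 1. It resembles Lepski's (1991) principle of accepting an estimate that agrees with more conservative ones. The fact that every row meets every column is also the basis of grid quorums (Maekawa, 1985).

## 6. Conclusions

A robot can learn where it is on a cycle without learning how long the cycle is. Our proof analyzes only votes among readings of a single state. This removes the mixture frequencies, the plausibility threshold, and the arguments about greatest common divisors and least common multiples from the original proof. What remains is one tail bound, the crossing of a row with a column, and a count of the readings needed to fill the map.

## Notes

1. Consecutive readings share an observation, which is last in one and first in the next. In any one position, however, different readings come from different visits, as (1) requires.
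2. The dependence on $\delta$ can be reduced to a single logarithm, as in the explicit bound of Dean et al. States are named by their signatures, so all successful runs return the identical graph. Run BUILDMAP $O(\log(2/\delta))$ times with failure probability $1/4$ and keep the most frequent graph. Then call LOCALIZE once, with $t$ chosen so that $m\kappa\le\delta/2$.
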